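# ON THE COST OF BINNING IN JUMP-PRESERVING SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In equally spaced fixed design regression, the modified local constant M-smoother of Lin, Chang, and Chu (2006) first reduces $n$ observations to $q$ bin means. We determine what such a reduction costs at a jump. For normal errors with variance $\sigma^2$ and one jump of size $d$, we prove a finite sample lower bound for every estimator computed from any $q$ linear summaries. With the mean integrated square error averaged over all locations of the jump, the bound is asymptotic to $|d|\sigma(\pi nq)^{-1/2}$.

The remaining results assume $n^{1/4}\le q\le n^{1-\nu}$ for some $\nu>0$. The constant is sharp: for known $\sigma$ and a jump kept off the boundary, an estimator using only bin means exceeds the usual local linear error by asymptotically at most this amount. For a step function and a known error law, we also find the exact cost when each bin may be summarized by any symmetric statistics. Finally, binning ceases to be optimal when two jumps may be arbitrarily close. Under normal errors, the rate $n^{-4/5}$ then needs at least order $n^{4/5}$ bins, while the best linear reduction needs order $n^{3/5}\log n$ summaries.

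*Key words and phrases:* Binning, Jump-preserving smoothing, Linear summaries, Local constant M-smoother, Lower bound, Nonparametric regression.

## 1. Introduction

Binning is a common first step in nonparametric curve estimation. It saves computation, and for a smooth curve it loses little accuracy once the bins are narrow relative to the bandwidth. See, for example, Hall and Wand (1996) and the monograph by Fan and Gijbels (1996).

When the regression function has a jump, binning has a second use, which is to make the noise small relative to the jump. Lin, Chang, and Chu (2006) exploit this to repair the local constant M-smoother (LCM) of Chu, Glad, Godtliebsen, and Marron (1998). Their modified LCM averages the data within bins and then takes the global maximizer of a local M function. The bin size is absent from the dominant terms of their bias and variance formulas, even in the jump region. Arias-Castro and Donoho (2009) use a similar first stage for median filtering.

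However, binning also discards information about where the jump is. From the original data a jump can be located with error of order $n^{-1}$ (Korostelev 1987). Slower rates are known when it is observed through a fixed convolution; see Neumann (1997), Goldenshluger, Tsybakov, and Zeevi (2006), and Boysen, Bruns, and Munk (2009). Closest to our question, Ben-Haim, Michaeli, and Eldar (2012) give Cramér–Rao bounds for unbiased recovery of parametric signals from finitely many linear functionals, and optimize the functionals for linear reconstruction. Balakrishnan, Kolar, Rinaldo, and Singh (2012) study the localization of a block from random linear measurements. We know of no sharp bound for a regression function with a jump that covers all linear first stages and all second stages.

The purpose of this article is to supply such a bound, and so to show how far either stage of the modified LCM can be improved. For normal errors and one jump, the unavoidable cost of keeping $q$ linear summaries is asymptotically $|d|\sigma(\pi nq)^{-1/2}$, on average over the jump location. Its order is what a Fisher information calculation suggests. The main points are that the bound holds at every sample size, for biased and nonlinear estimators, and that plain bin means attain its constant over a wide range of $q$. We then treat nonlinear bin summaries for a step function, and show that the optimality of binning fails for two close jumps.

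Section 2 gives the settings and the estimator that attains the bound. Section 3 states the results, Section 4 contains two examples, and Section 5 contains the proofs.

## 2. Regression Settings and Proposed Estimator

We observe
$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,\tag{2.1}$$
where the $\epsilon_i$ are independent and identically distributed. Except in Theorem 3.4, the regression function is
$$m_t(x)=\mu(x)+d\,I_{[t,1]}(x),\qquad d\ne0.\tag{2.2}$$
Write $\mathrm{MISE}(\hat m,m)=E\int_0^1(\hat m-m)^2$. A procedure can always favor one particular jump location, so we average over an interval $\mathcal T\subset[0,1]$ of length $T$:
$$R(\hat m)=T^{-1}\int_{\mathcal T}\mathrm{MISE}(\hat m,m_t)\,dt.$$
Lower bounds for $R$ also bound the maximum over $t$.

For binning, suppose that $k=n/q$ is an integer. The $j$-th bin $B_j=((j-1)/q,\,j/q]$ has center $p_j$ and mean response $\bar Y_j$. The bin size, denoted $2b$ by Lin et al., is $1/q$. For $x\in B_j$, let $u(x)=j-qx$ be the fraction of the bin lying to the right of $x$.

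Two kinds of first stage generalize the bin means. A *linear first stage* keeps $AY$, where $Y=(Y_1,\dots,Y_n)^{\top}$ and $A$ is any $q\times n$ matrix. An *unordered first stage* keeps all responses of each bin but forgets their order within the bin. The latter covers bin medians, trimmed means, and all other symmetric summaries.

Our estimator $\hat m_{SUB}$ uses only the bin means and $\sigma$, and is built in three steps. First, for an odd integer $M$, let $j_1$ maximize
$$|\mathrm{med}(\bar Y_{j+1},\dots,\bar Y_{j+M})-\mathrm{med}(\bar Y_{j-M},\dots,\bar Y_{j-1})|\tag{2.3}$$
over $5h\le p_j\le1-5h$. Let $\hat\jmath$ maximize $|\bar Y_{j+1}-\bar Y_{j-1}|$ over $|j-j_1|\le M$.

Second, let $\hat m_-^{(j)}$ and $\hat m_+^{(j)}$ be the local linear smoothers, with kernel $K$ and bandwidth $h$, of the points $(p_l,\bar Y_l)$ with $l<j$ and with $l>j$, respectively. Use $\hat m_-^{(\hat\jmath)}$ to the left of $B_{\hat\jmath}$ and $\hat m_+^{(\hat\jmath)}$ to its right.

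Third, put $\hat a_\pm=\hat m_\pm^{(\hat\jmath)}(p_{\hat\jmath})$ and $\hat d=\hat a_+-\hat a_-$. For $x\in B_{\hat\jmath}$, set
$$\hat m_{SUB}(x)=\hat a_-+\hat d\;\Phi\Big(\mathrm{sgn}(\hat d)\sqrt k\,\{\bar Y_{\hat\jmath}-\hat a_--u(x)\hat d\}/\sigma\Big).\tag{2.4}$$
Here $\Phi$ is the standard normal distribution function, with density $\varphi$.

The motivation is that the mean of the bin containing $t$ lies between the two levels, and its position between them reveals the position of $t$. This is the subcell resolution idea of Harten (1989) for noiseless cell averages. One-sided local linear fits are standard in jump regression; see Qiu (2003).

## 3. Theoretical Results

The asymptotic results use the following assumptions.

(A1) The function $\mu$ is twice continuously differentiable on $[0,1]$, and $\mu$ and $d$ are fixed.

(A2) The kernel $K$ is a Lipschitz, symmetric probability density supported on $[-1,1]$.

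(A3) The errors have a fixed law with mean 0 and variance $\sigma^2\in(0,\infty)$.

(A4) For a fixed $\nu\in(0,3/4)$, $n^{1/4}\le q\le n^{1-\nu}$, and $k=n/q$ is an integer. Also, $h\asymp n^{-1/5}$, and $M\ge1+6/\nu$ is fixed.

(A5) $\mathcal T=[\delta,1-\delta]$ with $1/\log n\le\delta\le1/4$, and $n\to\infty$.

The first theorem needs none of them.

**Theorem 3.1.** *Let the errors be $N(0,\sigma^2)$. Let $A$ be a $q\times n$ matrix not depending on $t$, either fixed or random and independent of the data. Every estimator computed from $A$ and $AY$, even with knowledge of $\mu$, $d$, and $\sigma$, satisfies*
$$R(\hat m)\ \ge\ \frac{d^2\,T}{\sqrt\pi\,(\Lambda+\sqrt{2\pi e})},\qquad \Lambda=\frac{|d|}{\sigma}\sqrt{(nT+1)q}.\tag{3.1}$$
*For the bin means, $\Lambda$ may be replaced by $|d|(nT+1)/(\sigma\sqrt k)$.*

For the upper bound, write the usual error of the local linear smoother without a jump as
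$$\mathrm{AMISE}=\frac{h^4}{4}\Big(\int z^2K\Big)^2\int_0^1(\mu'')^2+\frac{\sigma^2}{nh}\int K^2 .$$

**Theorem 3.2.** *Under (A1)–(A5),*
$$R(\hat m_{SUB})\le\{1+o(1)\}\Big\{\mathrm{AMISE}+\frac{|d|\,\sigma}{\sqrt{\pi nq}}\Big\}.$$

To describe unordered first stages, let $f_0$ and $f_1$ be the densities of $\epsilon_1$ and $\epsilon_1+d$ with respect to a common dominating measure. For $0<\theta<1$, put
$$\Omega(\theta)=\int\frac{f_0f_1}{\theta f_1+(1-\theta)f_0},\qquad V(\theta)=\frac{\theta(1-\theta)\,\Omega(\theta)}{1-\Omega(\theta)}.$$

**Theorem 3.3.** *Suppose that $\mu\equiv0$, that (A3)–(A5) hold, and that $d$ and the error law are fixed and known. With the infimum taken over all estimators computed from the unordered bins,*
$$\sqrt{nq}\ \inf_{\hat m}R(\hat m)\ \longrightarrow\ \frac{d^2}{\sqrt\pi}\int_0^1\sqrt{V(\theta)}\,d\theta .$$
*Moreover $V\le\sigma^2/d^2$, and the limit is zero exactly when the laws of $\epsilon_1$ and $\epsilon_1+d$ are mutually singular.*

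Finally, fix $J\ge2$ and $C_0>0$. Let $\mathcal M$ consist of the functions $\mu+\sum_{i=1}^Jd_iI_{[t_i,1]}$ with $|\mu|,|\mu'|,|\mu''|,|d_i|\le C_0$ and arbitrary $t_i\in[0,1]$.

**Theorem 3.4.** *Let the errors be $N(0,\sigma^2)$, let $q$ satisfy (A4), and let $n\to\infty$.*

*(i) Every estimator computed from the unordered bins has $\sup_{\mathcal M}\mathrm{MISE}\ge c\,(n^{-4/5}+q^{-1})$, where $c>0$ is a constant.*

*(ii) With infima over all fixed $q\times n$ matrices $A$ and all estimators computed from $AY$,*
$$\inf_A\ \inf_{\hat m}\ \sup_{m\in\mathcal M}\mathrm{MISE}(\hat m,m)\ \asymp\ n^{-4/5}+\Big(\frac{\log n}{nq}\Big)^{1/2}.$$

Some remarks follow.

**Remark 3.1.** {Optimality of binning} Assume normal errors and (A1)–(A5). By Theorems 3.1 and 3.2, an error $R=O(n^{-4/5})$ is attainable from $q$ linear summaries if and only if $q$ is at least of order $n^{3/5}$. For bins this means $b=O(h^3)$. If $q=o(n^{3/5})$ and $\delta\to0$, the two bounds agree asymptotically. Then no wavelet, Fourier, or random projection improves on the bin means, even in the constant. By Theorem 3.4, this optimality is lost for two close jumps.

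**Remark 3.2.** {The modified LCM} Take $\mu\equiv0$, normal errors, $h=n^{-1/5}$, $b\asymp n^{-1/2}$, and M function bandwidth $g=n^{-1/20}$. These values meet the conditions of Lin et al., whose expansions give a mean square error of order $n^{-4/5}$ at each point. But (3.1) forces $R\ge cn^{-3/4}$. Hence those expansions cannot hold uniformly in $x$ and $t$, and no other second stage could achieve such uniformity with these bins.

**Remark 3.3.** {Scope} The lower bounds concern first stages chosen before the data are seen. They do not cover a bin size cross-validated on the original observations. We also do not treat the estimation of $\sigma$, or adaptation to $d=0$.

## 4. Examples

**Example 4.1.** Lin et al. simulate $n=200$, $\sigma=0.25$, and $d=0.5$, and their first figure uses about $q=25$ bins. With these values and $\mathcal T=[0,1]$, the bound (3.1) is about $0.97\times10^{-3}$, within 4% of its asymptotic form. For scale, their smallest reported mean error in this setting is $1.35\times10^{-3}$. That figure concerns one fixed $t$, with tuning that uses the true function, so the comparison is only indicative.

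**Example 4.2.** Let the errors be uniform on $[-\alpha,\alpha]$. Then $\Omega(\theta)=(1-|d|/2\alpha)_+$, and the limit in Theorem 3.3 equals
$$\frac{\sqrt\pi}{8}\,d^2\,\big(2\alpha/|d|-1\big)_+^{1/2}.$$
It is positive exactly when the range of the noise exceeds the jump. Large noise relative to the jump is the situation for which Lin et al. introduce binning. In that situation, no choice of bin summary avoids a cost of order $(nq)^{-1/2}$.

## 5. Proofs

Below, $C$ is a constant not depending on $n$ or $t$. Put $H(P,Q)=PQ/(P+Q)$, with $H(0,0)=0$. This function is continuous, homogeneous of degree one, and increasing in each argument.

Suppose that $P$ and $Q$ are the likelihood ratios to a reference law, integrated against a prior over an event and over its complement. The posterior probability of the event is $P/(P+Q)$. Hence the smallest mean square error for estimating its indicator is $EH(P,Q)$, the expectation being under the reference law.

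The first lemma says that a curve of normal means is most informative when it is straight. Its proof uses the Gaussian interpolation of Kahane (1985). Aishwarya and Li (2024) give a related comparison for entropy.

**Lemma 5.1.** *Let $\tau$ take the values $1,\dots,N$ with probabilities $w_i>0$. Let $\gamma_i\in\mathbb R^q$ and $s_i\in\mathbb R$ satisfy $\|\gamma_j-\gamma_i\|\le s_j-s_i$ for $i<j$. Let $Z\sim N(0,I_q)$, $Z_0\sim N(0,1)$, and $\tau$ be independent. For $1\le r<N$,*
$$E\,\mathrm{Var}(I\{\tau\le r\}\mid\gamma_\tau+Z)\ \ge\ E\,\mathrm{Var}(I\{\tau\le r\}\mid s_\tau+Z_0).$$

*Proof.* For $v\in[0,1]$, define
$$W_i=w_i\exp\Big\{\sqrt{1-v}\,\langle\gamma_i,Z\rangle+\sqrt v\,s_iZ_0-\tfrac12(1-v)\|\gamma_i\|^2-\tfrac12vs_i^2\Big\}.$$
Put $P=\sum_{i\le r}W_i$, $Q=\sum_{i>r}W_i$, and $G(v)=EH(P,Q)$. The claim is $G(0)\ge G(1)$. Gaussian integration by parts gives
$$G'(v)=\frac12\sum_{i,j}\big(s_is_j-\langle\gamma_i,\gamma_j\rangle\big)\,E\Big[W_iW_j\frac{\partial^2H}{\partial W_i\partial W_j}\Big].$$
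Set $c_i=-W_i/P$ for $i\le r$ and $c_i=W_i/Q$ for $i>r$. The expression in square brackets equals $-2c_ic_jP^2Q^2/(P+Q)^3$. Therefore
$$G'(v)=-E\Big[\frac{P^2Q^2}{(P+Q)^3}\Big\{\Big(\sum c_is_i\Big)^2-\Big\|\sum c_i\gamma_i\Big\|^2\Big\}\Big].$$
Now $\sum c_i\gamma_i=\sum_{i\le r<j}|c_i|c_j(\gamma_j-\gamma_i)$, and the same identity holds for the $s_i$. The triangle inequality gives $\|\sum c_i\gamma_i\|\le\sum c_is_i$, so $G'\le0$. ∎

The second lemma says that, along a line, constant speed is asymptotically best.

**Lemma 5.2.** *Let $t$ be uniform on an interval $\mathcal T$ of length $T$, and let $\ell:\mathcal T\to[0,\Lambda]$ be measurable. Let $X=\ell(t)+Z$, with $Z\sim N(0,1)$ independent of $t$. Then*
$$\mathcal R:=\int_{\mathcal T}E\,\mathrm{Var}(I\{t\le x\}\mid X)\,dx\ \ge\ \frac{T}{\sqrt\pi\,(\Lambda+\sqrt{2\pi e})}.$$

*Proof.* Let $p$ be the density of $X$, and let $F_X$ and $f_X$ be the posterior distribution function and density of $t$. Then $f_X(t)=\varphi(Z)/\{Tp(X)\}$. The variable $W=\Phi^{-1}(F_X(t))$ is standard normal and independent of $X$.

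Define
$$\omega(z)=\sqrt\pi\,\frac{\Phi(z)\{1-\Phi(z)\}}{\varphi(z)}=\sqrt2\int_0^1\frac{e^{-z^2v^2/2}}{1+v^2}\,dv .$$
The second form (Owen 1956) is checked by multiplying by $\varphi(z)$, differentiating, and comparing values at $z=0$. It shows that $\omega$ is a bounded, decreasing function of $z^2$. Also $E\omega(W)=1$, because $\int\Phi(1-\Phi)=\pi^{-1/2}$. We have
$$\mathcal R=E\Big[\frac{F_X(t)\{1-F_X(t)\}}{f_X(t)}\Big]=\frac T{\sqrt\pi}\,E\big[\omega(W)\,p(X)\,e^{(Z^2-W^2)/2}\big].$$
Apply Jensen's inequality under the probability measure weighted by $\omega(W)$. Since $W$ and $X$ are independent,
$$\mathcal R\ge\frac T{\sqrt\pi}\exp\Big\{E\log p(X)+\tfrac12E[\omega(W)(Z^2-W^2)]\Big\}.\tag{5.1}$$

The function $\Gamma(y)=\int_0^y\omega(\sqrt s)\,ds$ is concave. Hence $\omega(W)(Z^2-W^2)\ge\Gamma(Z^2)-\Gamma(W^2)$, and the right side has mean zero. The second term in the exponent of (5.1) is therefore nonnegative.

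For the first term we use the entropy bound of McKellips (2004), with the proof of Thangaraj, Kramer, and Böcherer (2017). Let $p_0$ be the probability density equal to $(\Lambda+\sqrt{2\pi e})^{-1}$ on $[0,\Lambda]$, and to this value times $e^{(1-a^2)/2}$ at distance $a>0$ from the interval. For $a\ge0$,
$$E[\{(Z-a)^2-1\};\,Z>a]=a\,[a\{1-\Phi(a)\}-\varphi(a)]\le0 .$$
Applying this at both ends of the interval, conditionally on $t$, gives
$$E\log p(X)\ge E\log p_0(X)\ge-\log(\Lambda+\sqrt{2\pi e}).$$
Substitution in (5.1) finishes the proof. ∎

**Proof of Theorem 3.1.** Condition on $A$. Only its row space matters, so we may assume that it has at most $q$ rows and that they are orthonormal. Its columns $a_i$ then satisfy $\sum\|a_i\|^2\le q$.

After subtracting the contribution of $\mu$ and dividing by $\sigma$, the data are $\gamma(t)+Z$, where $\gamma(t)=(d/\sigma)\sum_{x_i\ge t}a_i$. Put
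$$\ell(t)=\frac{|d|}\sigma\sum_{x_i\in\mathcal T,\ x_i<t}\|a_i\|.$$
For $t<t'$ in $\mathcal T$, we have $\|\gamma(t')-\gamma(t)\|\le\ell(t')-\ell(t)$. At most $nT+1$ design points lie in $\mathcal T$, so $\ell\le\Lambda$ by the Cauchy–Schwarz inequality. For bin means $\|a_i\|=k^{-1/2}$, which gives the other value of $\Lambda$.

With $t$ uniform on $\mathcal T$,
$$R(\hat m)\ge d^2\int_{\mathcal T}E\,\mathrm{Var}(I\{t\le x\}\mid\gamma(t)+Z)\,dx .$$
For each $x$, cut $\mathcal T$ at $x$ and at the design points. Both $\gamma$ and $\ell$ are constant on each piece, so Lemma 5.1 allows us to replace $\gamma(t)+Z$ by $\ell(t)+Z_0$. Lemma 5.2 then gives (3.1). ∎

**Proof of Theorem 3.2.** Let $t\in B_{j_0}$ and $\theta=u(t)$. Let $\theta_l$ be the fraction of the design points in $B_l$ that are at least $t$. Thus $\theta_l=0$ for $l<j_0$, $\theta_l=1$ for $l>j_0$, and $|\theta_{j_0}-\theta|\le1/k$. With $\bar\epsilon_l$ the mean error in $B_l$,
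$$\bar Y_l=\mu(p_l)+d\theta_l+\bar\epsilon_l+O(q^{-2}+n^{-1}),\qquad E\bar\epsilon_l^2=\sigma^2/k .$$

*Step 1: the smoothers.* We have $qh\to\infty$, and each fit that is used has a full half window, apart from $O(1)$ bins. So its weights are $O((qh)^{-1})$, vanish beyond distance $h$, and reproduce linear functions.

Let $\tilde m_\pm^{(j)}$ be the same fits applied to the jump-free data $\bar Y_l-d\theta_l$, and let $\tilde m$ be the fit to all of these data. Since $q^{-2}+n^{-1}=o(h^2)$, the usual bias and variance calculation (Fan and Gijbels 1996) gives
$$E\{\tilde m_\pm^{(j)}(x)-\mu(x)\}^2=O(n^{-4/5}),\qquad \mathrm{MISE}(\tilde m,\mu)\sim\mathrm{AMISE}.\tag{5.2}$$
The first bound is uniform over the points where the fits are used.

*Step 2: rough location.* Call a bin bad if $|\bar\epsilon_l|>|d|/8$. This has probability $O(1/k)$. Let $\mathcal B$ be the event that some $M$ consecutive bins contain a bad majority.

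Off $\mathcal B$, the quantity (2.3) is at most $|d|/4+o(1)$ when $|j-j_0|>M$, and at least $3|d|/4-o(1)$ when $j=j_0$. So, for large $n$, we have $|j_1-j_0|\le M$ and $\hat\jmath\in\mathcal N=\{j:|j-j_0|\le2M\}$.

For each $l$, the event $\mathcal B$ implies that some run contains $(M-1)/2$ bad bins other than $B_l$. The latter event is independent of $\bar\epsilon_l$ and has probability $O(qk^{-(M-1)/2})=O(n^{-2})$. The integrated square error is always at most $C(1+\sum_l\bar\epsilon_l^2)$. Thus $\mathcal B$ contributes $O(n^{-1})$, and we work off $\mathcal B$ from now on.

*Step 3: choosing the wrong bin.* Define
$$\Delta=\max_{j\in\mathcal N,\ \pm}|\tilde m_\pm^{(j)}(p_j)-\mu(p_j)|,\qquad\zeta=\max_{|l-j_0|\le2M+1}|\bar\epsilon_l|+\Delta+k^{-1/2}+q^{-1}.$$
These depend on $t$ only through $j_0$. By (5.2) and (A4), $E\Delta^2=o(1/k)$ and $E\zeta^2=O(k^{-1}+q^{-2})$. Let
$$\xi_j=\sum_{l<j}\theta_l+\sum_{l>j}(1-\theta_l),$$
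so that $\xi_{j_0}=0$ and $\xi_j\le2M$ on $\mathcal N$.

The index $j_0$ is a candidate for $\hat\jmath$, so $\theta_{\hat\jmath+1}-\theta_{\hat\jmath-1}\ge1-C\zeta$. If $\hat\jmath=j_0\pm1$, the left side equals $1-\xi_{\hat\jmath}$. If $|\hat\jmath-j_0|\ge2$, it is zero, and then $C\zeta\ge1$. In either case,
$$\hat\jmath\ne j_0\quad\Longrightarrow\quad\xi_{\hat\jmath}\le C\zeta\ \text{ and }\ \min(\theta,1-\theta)\le C\zeta .$$
For given errors, the values of $\theta$ with $\hat\jmath\ne j_0$ therefore have measure at most $\min(1,C\zeta)$. Consequently
$$q^{-1}\int_0^1E[(\zeta+\zeta^2)I\{\hat\jmath\ne j_0\}]\,d\theta\le Cq^{-1}E\zeta^2=O(n^{-1}+q^{-3})=o((nq)^{-1/2}).\tag{5.3}$$

*Step 4: outside $B_{\hat\jmath}$.* For $|x-t|>2h$, the error equals $\tilde m(x)-\mu(x)$. This region contributes at most $\{1+o(1)\}\mathrm{AMISE}$.

For $|x-t|\le2h$, the error has three parts.

- The first is $\tilde m_\pm^{(\hat\jmath)}-\mu$. Summing (5.2) over $\mathcal N$ shows that it contributes $O(hn^{-4/5})=O(n^{-1})$.
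- The second comes from misassigned observations and is $O(\xi_{\hat\jmath}/(qh))$.
- The third has size $|d|$ and occurs at points placed on the wrong side of $t$. These have measure at most $(\xi_{\hat\jmath}+k^{-1})/q$.

The last two parts vanish if $\hat\jmath=j_0$. Otherwise their squares integrate to $O(\zeta/q)$, which is covered by (5.3).

*Step 5: inside a wrong bin.* If $\theta^*\in[0,1]$, $|e(u)|\le\bar e$, and $0<s(u)\le\bar s$, then
$$\int_0^1\big[\Phi(\{\theta^*-u+e(u)\}/s(u))-I\{u\le\theta^*\}\big]^2du\le2\bar e+\bar s.\tag{5.4}$$
To see this, bound the integrand by 1 when $|u-\theta^*|\le\bar e$, and by the normal tail elsewhere.

Suppose $\hat\jmath\ne j_0$. Then $\hat a_-$ and $\hat a_+$ are within $C\zeta$ of $\mu(p_{\hat\jmath})$ and $\mu(p_{\hat\jmath})+d$. If $C\zeta<|d|/2$, then $\hat d$ has the correct sign. In that case (5.4) applies with $\theta^*=\theta_{\hat\jmath}$ and with $\bar e,\bar s=O(\zeta)$. It bounds the integrated square error on $B_{\hat\jmath}$ by $C(\zeta+\zeta^2)/q$. If $C\zeta\ge|d|/2$, the same bound is trivial. Again (5.3) applies.

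*Step 6: inside the right bin.* By symmetry take $d>0$. If $\hat\jmath=j_0$, the error on $B_{j_0}$ is
$$d\,[\Phi(\cdot)-I\{u\le\theta\}]+O(\Delta+q^{-1}).$$
The square of the remainder contributes $o((nq)^{-1/2})$. So does the event $\Delta\ge d/2$, which has probability $o(1/k)$.

Off that event, the argument of $\Phi$ is within $\rho$ of $z+Z_n$, where
$$z=\sqrt k\,d(\theta-u)/\sigma,\qquad Z_n=\sqrt k\,\bar\epsilon_{j_0}/\sigma,\qquad\rho=C\sqrt k\,(\Delta+q^{-2}+k^{-1}).$$
By (A4), $E\rho\to0$. Put $\Psi(y)=\int_{-\infty}^y\Phi^2$. Changing variables from $x$ to $z$ bounds the integrated square of the main term by
$$\frac{d\sigma}{q\sqrt k}\,\{\Psi(Z_n+\rho)+\Psi(-Z_n+\rho)\}.$$
The function $\Psi$ is Lipschitz, $EZ_n^2=1$, and $Z_n$ is asymptotically standard normal. Hence the expression in braces has limiting mean
$$2\int\Phi^2(1-\Phi)=\int\Phi(1-\Phi)=\pi^{-1/2}.$$
Finally $q\sqrt k=\sqrt{nq}$. Averaging over $\theta$ and over the bins meeting $\mathcal T$ completes the proof. ∎

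**Proof of Theorem 3.3.** Fix $\theta\in(0,1)$ and put $a=\theta(1-\theta)$. Let $\iota$ be Bernoulli($\theta$), and let $X$ have density $f_\iota$ given $\iota$. Put
$$\pi_\theta(X)=\Pr(\iota=1\mid X)=\frac{\theta f_1(X)}{\theta f_1(X)+(1-\theta)f_0(X)}.$$
Direct calculation gives
$$E\pi_\theta(1-\pi_\theta)=a\Omega,\qquad\mathrm{Var}\,\pi_\theta=a(1-\Omega),\qquad\mathrm{Cov}(X,\pi_\theta)=ad .$$
Since $\mathrm{Var}X=\sigma^2+ad^2$, the Cauchy–Schwarz inequality gives $\Omega<1$ and $V\le\sigma^2/d^2$. Clearly $V$ vanishes identically in the singular case, and is positive otherwise.

The quantity $1/V$ is the Fisher information for a shuffled sample of fixed composition, identified for finite alphabets by Shvets (2026). We derive what is needed for general laws.

*Lower bound.* We may assume $V>0$. The bins inside $\mathcal T$ carry probability $1-o(1)$. Within such a bin, the number $r$ of design points at least $t$ is uniform on $\{1,\dots,k\}$.

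Fix $\lambda>0$, and split these values into consecutive groups of length $N=\lceil\lambda\sqrt k\rceil$, discarding an incomplete last group. Tell the estimator the bin and the group $\{r_0+1,\dots,r_0+N\}$. The other bins are then uninformative. Consider a sequence of groups with $r_0/k\to\theta\in(0,1)$.

Let $(\iota_i,X_i)$, $i\le k$, be independent pairs as above with parameter $r_0/k$, and let $S=\sum\iota_i$. The unordered bin has the law of the unordered $X_i$ given $S=r$. We may reveal $\mathbf X=(X_1,\dots,X_k)$ itself. Its likelihood ratio under $r=r_0+l$, relative to its unconditional law, is
$$L_l=\Pr(S=r_0+l\mid\mathbf X)\big/\Pr(S=r_0+l).$$
Each value of $l$ corresponds to a cell of length $1/n$. By the monotonicity of $H$, the Bayes risk for the group is at least
$$\frac{d^2}n\sum_{l=1}^NE\,H\Big(N^{-1}\sum_{i<l}L_i,\ N^{-1}\sum_{i>l}L_i\Big).\tag{5.5}$$

We use the following local limit theorem (see Pitman 1997). A sum $S$ of independent Bernoulli variables, with $\mathrm{Var}\,S=v$, satisfies
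$$\sup_s\big|\sqrt v\Pr(S=s)-\varphi((s-ES)/\sqrt v)\big|\le C/\sqrt v,$$
with $C$ absolute. Apply it both unconditionally and given $\mathbf X$. Write $\varphi_v$ for the $N(0,v)$ density. Uniformly in $l\le N$,
$$L_l=\frac{\varphi_{a\Omega}(l/\sqrt k-U_n)}{\varphi_a(l/\sqrt k)}+o_p(1),\qquad U_n=\frac{E(S\mid\mathbf X)-r_0}{\sqrt k}\ \Rightarrow\ N(0,a(1-\Omega)).$$

As a function of $U$, the ratio $\varphi_{a\Omega}(z-U)/\varphi_a(z)$ is the likelihood ratio of $N((1-\Omega)z,\ a\Omega(1-\Omega))$ to $N(0,a(1-\Omega))$. So the limit experiment amounts to observing $U/(1-\Omega)\sim N(z,V)$, with $z$ uniform on $[0,\lambda]$. By weak convergence, Fatou's lemma, and Lemma 5.2, the lower limit of $\sqrt{nq}$ times (5.5) is at least
$$\frac{d^2\lambda}{\sqrt\pi\,\{\lambda/\sqrt{V(\theta)}+\sqrt{2\pi e}\}} .$$
Integrate over $\theta$ using Fatou's lemma, and let $\lambda\to\infty$.

*Upper bound.* The score $\phi_\theta=(\pi_\theta-\theta\Omega)/(1-\Omega)$ is bounded, has mean 0 under $f_0$, and has mean 1 under $f_1$. The variance decomposition of $\pi_\theta$ gives
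$$\theta\,\mathrm{Var}_1\phi_\theta+(1-\theta)\mathrm{Var}_0\phi_\theta=V(\theta).$$
Divide $[0,1]$ into finitely many equal intervals, and let $u'$ be the midpoint of the one containing $u$. Set
$$s(u)^2=u\,\mathrm{Var}_1\phi_{u'}+(1-u)\mathrm{Var}_0\phi_{u'}.$$
Then $s(u)^2\le2V(u')\le2\sigma^2/d^2$, and $s(u)^2\to V(u)$ on $(0,1)$ as the division is refined. Hence $\int s\to\int\sqrt V$.

Keep $\hat\jmath$ from Section 2. Estimate $m$ by 0 to the left of $B_{\hat\jmath}$, by $d$ to its right, and inside it by
$$d\,\Phi\big(\sqrt k\,\{\bar\phi_{\hat\jmath}(u)-u\}/s(u)\big).$$
Here $\bar\phi_j(u)$ is the average of $\phi_{u'}(Y_i)$ over $B_j$. In the singular case $s=0$, and we read $\Phi(y/0)$ as $I\{y\ge0\}$; the bound (5.4) remains valid.

Add to $\zeta$ the maximum of $|\bar\phi_j(u)-\theta_j|$ over $j\in\mathcal N\setminus\{j_0\}$ and over the finitely many scores. The enlarged $\zeta$ still depends on $t$ only through $j_0$, and $E\zeta^2$ keeps its order. So Step 2, (5.3), and (5.4) show that the events $\mathcal B$ and $\{\hat\jmath\ne j_0\}$ contribute $o((nq)^{-1/2})$.

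In $B_{j_0}$, substitute $u=\theta-z/\sqrt k$. The risk there, multiplied by $\sqrt{nq}/d^2$, is at most
$$\int E\big[\Phi(\{z+W_n(u)\}/s(u))-I\{z\ge0\}\big]^2dz,\qquad W_n(u)=\sqrt k\,\{\bar\phi_{j_0}(u)-\theta\},$$
the integral being over those $z$ with $u\in[0,1]$. Since $EW_n(u)^2\le C$, the integrand is at most $C/(1+z^2)$. If $\theta$ is not a division point, then $W_n(u)\Rightarrow N(0,s(\theta)^2)$ for fixed $z$. The integral therefore converges boundedly to $s(\theta)/\sqrt\pi$. Integrate over $\theta$ and refine the division. ∎

**Proof of Theorem 3.4.** The lower bound of order $n^{-4/5}$ holds even for the original data without jumps (Tsybakov 2009, Chapter 2).

For (i), take two pulses of height $C_0$ on adjacent intervals, each covering $\lfloor k/2\rfloor$ design points of the same bin. They give the unordered bins the same law, and their squared distance is of order $1/q$. This proves (i).

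For (ii), put $w=\{\log n/(nq)\}^{1/2}$. By (A4), $nw\to\infty$ and $qw\to0$.

*Lower bound.* Take $A$ with orthonormal rows. Consider $L=\lfloor(n-1)/p\rfloor$ disjoint pulses of height $C_0$ and width $p/n$, where $p=\lceil c_0nw\rceil$. Their indicator vectors $e_l$ are orthogonal with squared length $p$, so $\sum_l\|Ae_l\|^2\le pq$.

The average Kullback–Leibler divergence from the zero function is therefore at most
$$\frac{C_0^2\,pq}{2\sigma^2L}\sim\frac{C_0^2c_0^2\log n}{2\sigma^2}.$$
Also $\log L\ge\frac12\log n$ for large $n$. For small $c_0$, Fano's inequality shows that any test misidentifies the pulse with average probability at least $1/2$. The squared distances between pulses are $2C_0^2p/n$, so the risk is at least $cw$.

*Upper bound.* Identify functions with their vectors of values, and write $\|f\|_n^2=n^{-1}\sum f_i^2$. Extending a fitted vector as a step function adds only $O(1/n)$ to the order of the risk. We need two standard facts.

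First, let $\hat f$ be the least squares fit to $f+\epsilon$ over a union of $N$ subspaces of dimension at most $D$, and let $f^*$ lie in the union. Then
$$E\|\hat f-f^*\|_n^2\le C\{\|f-f^*\|_n^2+(D+1+\log N)/n\}.\tag{5.6}$$
Indeed, $\|\hat f-f^*\|_n^2\le2\langle f-f^*+\epsilon,\hat f-f^*\rangle_n$. It remains to bound the maximum of $N$ chi-square variables with at most $D+1$ degrees of freedom.

Second, let $\mathcal S$ be a uniformly random $q'$-dimensional subspace of an $N'$-dimensional Euclidean space, and let $\Pi$ denote orthogonal projection. On any fixed subspace of dimension $D$,
$$\|\Pi_{\mathcal S}f\|^2\ge q'\|f\|^2/(4N')\quad\text{for all }f,\tag{5.7}$$
except with probability $2e^{c_1D-c_2q'}$, where $c_1,c_2>0$ are absolute. This is Lemma 2.2 of Dasgupta and Gupta (2003) combined with Lemma 5.1 of Baraniuk, Davenport, DeVore, and Wakin (2008).

Let $\mathcal V_0$ consist of the vectors that are linear on each of $\lfloor q/4\rfloor$ nearly equal blocks. Define $\mathcal V_1\supset\mathcal V_0$ in the same way, from a refinement into blocks of length $\asymp nw$. Let $\mathcal W$ be the orthogonal complement of $\mathcal V_0$ in $\mathcal V_1$. Its dimension is $N'\asymp1/w$. Let $\mathcal U$ be the set of linear combinations of $J$ step vectors.

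Take $q'=\lfloor q/2\rfloor$. Since $q'/\log n\to\infty$, a union bound over at most $n^{2J}$ subspaces gives a subspace $\mathcal S\subset\mathcal W$ for which (5.7) holds on $\Pi_{\mathcal W}(\mathcal U-\mathcal U)$. The first stage keeps $\Pi_{\mathcal V_0}Y$ and $\Pi_{\mathcal S}Y$, which are at most $q$ linear summaries.

Fit $\Pi_{\mathcal V_0}Y$ by least squares over $\Pi_{\mathcal V_0}(\mathcal L+\mathcal U)$, where $\mathcal L$ is the space of piecewise linear vectors on $\lceil n^{1/5}\rceil$ nearly equal blocks. By (5.6), the fit $\hat f_0$ estimates $\Pi_{\mathcal V_0}m$ with risk $O(n^{-4/5})$.

Next, let $\hat f_1\in\Pi_{\mathcal W}\,\mathcal U$ minimize $\|\Pi_{\mathcal S}(Y-f)\|_n$, and put $f^*=\Pi_{\mathcal W}(m-\mu)$. We have $\|\Pi_{\mathcal W}\mu\|_n^2\le Cq^{-4}\le C/n$. So (5.6) gives $E\|\Pi_{\mathcal S}(\hat f_1-f^*)\|_n^2\le C\log n/n$, and (5.7) gives
$$E\|\hat f_1-f^*\|_n^2\le\frac{C\log n}{nqw}=Cw .$$
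Finally, at most $J$ fine blocks contain a jump, so $\|m-\Pi_{\mathcal V_1}m\|_n^2\le Cw$. Hence $\hat f_0+\hat f_1$ has risk $O(n^{-4/5}+w)$, uniformly over $\mathcal M$. ∎
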